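# A short proof of asymptotic normality for guided local quasi-likelihood with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Talamakrouni, El Ghouch and Van Keilegom (2017) showed that the parametrically guided local linear quasi-likelihood estimator for right censored data is asymptotically normal, up to a remainder caused by estimating the censoring distribution. We give a short, self-contained proof. A single expansion of the score covers fixed and estimated guides and requires no convergence rate for the guide. Censoring is handled by a linear equation that the inverse Kaplan–Meier weights satisfy exactly. This replaces the uniform theory of Beran's estimator and removes the logarithm from the stochastic part of the remainder. As in the original proof, the point of estimation is interior, the local criterion is concave, and a condition is needed to make the synthetic responses well defined. Our version of that condition is weaker than the one used there.

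**Keywords and phrases:** Beran's estimator, local linear smoothing, parametric guide, quasi-likelihood, right censoring, synthetic data.

## 1. Introduction

Quasi-likelihood, due to [22], fits a regression model from the relation between the conditional mean and variance alone. Its local polynomial version was developed by [8]. The bias of a local fit can be lowered by first fitting a parametric model and then smoothing what that model has missed. This idea was studied by [11] for densities, by [10] and [14] for regression, and by [9] for local quasi-likelihood.

For right censored responses, [18] treated guided least squares and [19] treated guided local quasi-likelihood. The latter paper uses the synthetic responses of [13], with the censoring distribution estimated as in [3]. Its main result, Theorem 3.2, gives the limit distribution when the guide is estimated.

The proof in [19], the only one we know, follows the two stages of [9]. The first treats a fixed guide, using the quadratic approximation lemma of [7] and the uniform rate for Beran's estimator in [20]. The second proves asymptotic normality of the parametric estimator through [15]. It then compares scores and Hessians across the four combinations of fixed or estimated guide and true or estimated censoring distribution.

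Two observations remove most of this work. First, a local linear fit absorbs the value and slope of the guide. What remains has order $h^2$, which is already $O((nh)^{-1/2})$ under the bandwidth conditions. One expansion therefore holds for any data-dependent parameter in a compact set, and no second stage is needed.

Second, the score is linear in the responses, so only their average error matters. We bound this average by a mean and variance calculation in a linear equation for the inverse censoring weights. Uniform bounds such as those of [5], [20] and [2] are not used. Beyond elementary inequalities, the proof relies only on Lindeberg's theorem and Chernoff's bound.

Several ingredients are classical. Locating a root from the sign of the score on a sphere goes back at least to [1]; see [12] for the use of concavity. The linear equation expresses the redistribution of mass in [6], in the inverse weighting form of [16]. Related Volterra equations are studied in [17]. The absence of a logarithm for Beran's estimator at a single covariate value is also well known [4].

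Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Model and methodology

We observe i.i.d. copies $(X_i,T_i,\delta_i)$, $i=1,\dots,n$, of $(X,T,\delta)$, where $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. Given the real covariate $X$, the variables $Y$ and $C$ are independent, and $C$ has distribution function $G(\cdot|X)$. For a known function $\phi$ and a known link $g$, put
$$m(u)=E(\phi(Y)|X=u),\qquad \eta(u)=g(m(u)).$$
The target is $\eta(x)$ at a fixed point $x$. The quasi-likelihood satisfies $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$, where $V>0$ is known.

### 2.1. Synthetic responses

For a covariate value $u$, a kernel $K_0$ and a bandwidth $h_0$, set
$$k_j=\frac1{nh_0}K_0\Big(\frac{X_j-u}{h_0}\Big),\qquad R(s)=\sum_jk_j1\{T_j\ge s\},\qquad N_l(s)=\sum_jk_j1\{T_j=s,\delta_j=l\}.$$
Beran's estimator is
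$$1-\hat G(t|u)=\prod_{s\le t:\,N_0(s)>0}\Big(1-\frac{N_0(s)}{R(s)-N_1(s)}\Big).\tag{2.1}$$
When $G$ is continuous, this is almost surely the product over observations used in [19]. When $G$ has atoms, tied observations must be grouped to obtain a consistent estimator, and (2.1) does so in the usual way. The ideal and estimated synthetic responses are
$$Y_i^*=\frac{\delta_i\phi(T_i)}{1-G(T_i^-|X_i)},\qquad \hat Y_i^*=\frac{\delta_i\phi(T_i)}{1-\hat G(T_i^-|X_i)},$$
taken to be zero when the numerator is zero.

### 2.2. The guided estimator

Let $\{\eta(\cdot,\theta):\theta\in\Theta\}$ be a family of guides and let $\hat\theta\in\Theta$ be a statistic. The estimator is $\hat\eta(x)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ is any measurable maximizer of
$$\sum_{i=1}^nQ\Big(g^{-1}\big(\beta_0+\beta_1(X_i-x)+\eta(X_i,\hat\theta)-\eta(x,\hat\theta)\big),\hat Y_i^*\Big)K\Big(\frac{X_i-x}h\Big).\tag{2.2}$$

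## 3. Theoretical properties

Conditions on functions of the covariate are needed only near $x$.

**Assumption 3.1.**

- A1. The density $f_X$ is positive and twice continuously differentiable.
- A2. $\phi$ is bounded and vanishes outside $[0,\tau]$, where $P(T>\tau|X=x)>0$.
- A3. The functions $H_l(t|u)=P(T\le t,\delta=l|X=u)$, $l=0,1$, have two derivatives in $u$, bounded uniformly in $u$ and $t\le\tau$.
- A4. $K$ is a symmetric density on $[-1,1]$ with $\nu_0=\int K^2<\infty$. $K_0$ is a bounded symmetric density with compact support.
- A5. $nh^5=O(1)$, $nh\to\infty$, $h_0\to0$ and $nh_0\to\infty$.
- A6. $\eta$, $V$ and $g'$ are twice continuously differentiable, and $g'(m(x))\ne0$. The function $\sigma_*^2(u)=\operatorname{Var}(Y^*|X=u)$ is continuous and positive.
- A7. $\Theta$ is a compact subset of a Euclidean space. The guide $\eta(u,\theta)$ and its first two derivatives in $u$ are jointly continuous.

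All of these follow from the hypotheses of Theorem 3.2 in [19]. We also spell out three conditions on which the proof of that theorem relies.

**Assumption 3.2.**

- B1. $x$ is an interior point of the support $S_X$ of $X$.
- B2. With probability tending to one, the local criterion is concave in $(\beta_0,\beta_1)$.
- B3. Either $K_0(0)>0$ or $nh_0/\log n\to\infty$.

**Remark 3.1.** Assumption 3.2 excludes no case covered by the argument of [19].

(i) The bias and variance constants in [19] are those of an interior point.

(ii) B2 is the stated purpose of the condition $\partial_t^2Q(g^{-1}(t),y)<0$ in [19]. That condition is printed for $y\le\tau$, but it has to cover the values of the synthetic responses. For example, take $V(\mu)=\mu(1-\mu)$, $g^{-1}(t)=1-\exp(-e^t)$ and $\phi=1_{[0,1]}$. Then
$$Q(g^{-1}(t),y)=y\log g^{-1}(t)+(y-1)e^t$$
has a negative second derivative for all $y\le\tau=1$. Yet (2.2) tends to infinity with $\beta_1$ if the rightmost observation with positive weight has $X_i>x$ and $\hat Y_i^*>1$. Without B2, our proofs still give every conclusion for a local maximizer.

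(iii) The proof in [19] needs its bound $(\log n/(nh_0))^{1/2}$ on $\hat G-G$ to tend to zero, which is the second alternative in B3. The first alternative allows $nh_0$ to diverge arbitrarily slowly. If both fail, all the weights $k_j$ may vanish at an isolated design point, where Beran's normalized weights are then undefined.

Throughout, we write $\mu_2=\int v^2K(v)\,dv$ and
$$r_n=(nh_0)^{-1/2}+h_0^2,\qquad B(x,\theta)=\tfrac12h^2\mu_2\{\eta''(x)-\eta''(x,\theta)\},\qquad \Sigma(x)=\frac{\sigma_*^2(x)g'(m(x))^2\nu_0}{f_X(x)}.$$

### 3.1. The model with an arbitrary guide

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\hat\theta$ be any $\Theta$-valued statistic. Then (2.2) has a maximizer with probability tending to one, and*
$$\hat\eta(x)-\eta(x)=Z_n+B(x,\hat\theta)+O_p(r_n)+o_p\big((nh)^{-1/2}\big),$$
*where $Z_n$ depends on neither the guide nor $\hat G$, and $(nh)^{1/2}Z_n\xrightarrow{d}\mathcal N(0,\Sigma(x))$.*

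A fixed guide, as in Theorem 3.1 of [19], is the case in which $\Theta$ is a single point.

### 3.2. The model with an estimated guide

Let $F$ be the distribution of $(X,Y)$ and $\hat F$ an estimator of it. Put
$$L(\theta)=\iint_{S_X\times(-\infty,\tau]}\big\{\log f_X(u)+Q(g^{-1}(\eta(u,\theta)),y)\big\}\,dF(u,y),$$
and define $\hat L$ in the same way from $\hat F$. The parameter used in [19] is the maximizer $\hat\theta$ of $\hat L$ over $\Theta$.

**Assumption 3.3.** $L$ is continuous with a unique maximizer $\theta_*$, and $\sup_\Theta|\hat L-L|=o_p(1)$.

In [19], continuity follows from conditions D2 and D3 by dominated convergence, and uniqueness is D5. The uniform convergence is part 1 of Assumption 3.3 there, with $r=0$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold and let $\hat\theta$ maximize $\hat L$. Then*
$$(nh)^{1/2}\big\{\hat\eta(x)-\eta(x)-B(x,\theta_*)+O_p(r_n)\big\}\xrightarrow{d}\mathcal N(0,\Sigma(x)).\tag{3.1}$$
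*If $nh_0^5=O(\log n)$, as assumed in [19], then $r_n=O\big((\log n/(nh_0))^{1/2}\big)$, and (3.1) gives Theorem 3.2 of that paper.*

As in [19], (3.1) means that the convergence holds after adding a random term of the indicated order. That term can be omitted when $h/h_0\to0$ and $nhh_0^4\to0$.

### 3.3. Extension to the unified family of corrections

For $\alpha\ge0$, put $a(u)=\{\eta(u,\hat\theta)/\eta(x,\hat\theta)\}^\alpha$. The unified estimator of [14], [9] and [19] replaces the argument of $g^{-1}$ in (2.2) by
$$\eta(X_i,\hat\theta)+a(X_i)\{\beta_0+\beta_1(X_i-x)-\eta(x,\hat\theta)\}.\tag{3.2}$$
The next result gives Theorem 3.3 of [19], whose proof is omitted there.

**Theorem 3.3.** *Suppose that the assumptions of Theorem 3.2 hold, with B2 referring to the modified criterion, and that $\eta(x,\theta_*)\ne0$. Then the unified estimator satisfies (3.1) with $B(x,\theta_*)$ replaced by*
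$$\tfrac12h^2\mu_2\,|\eta(x,\theta_*)|^\alpha\Big(\frac{\eta-\eta(\cdot,\theta_*)}{|\eta(\cdot,\theta_*)|^\alpha}\Big)''(x).$$

## 4. Conclusions

Under the assumptions above, the two preliminary estimates enter the local fit in simple ways. The additive guide matters only through its second derivative at $x$, so consistency of its parameter is enough. The censoring estimate is controlled through the average error of the synthetic responses.

Lemmas A.1 and A.2 below serve only to bound that average from first principles. If one quotes the uniform rate for $\hat G$, as [19] does, both lemmas can be skipped. The remaining argument then yields the original theorem, with $r_n=(\log n/(nh_0))^{1/2}\to0$.

## Appendix: Proofs

Throughout, $n$ is large, and $M$ and $c$ are positive constants that do not depend on $n$, on the indices, on $u$ near $x$, or on $t\le\tau$. Put
$$u_i=\frac{X_i-x}h,\qquad z_i=(1,u_i)^T,\qquad K_i=\frac{K(u_i)}{nh}.$$
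Sums weighted by $K_i$ involve only $|u_i|\le1$, and $E\sum_iK_i=O(1)$.

For a given $u$, write $W(t)=1/\{1-G(t^-|u)\}$ and $\hat W(t)=1/\{1-\hat G(t^-|u)\}$. By A2 and A3, $P(T>\tau|X=u)\ge c$ near $x$. Hence $W(\tau)\le M$, and $Y_i^*$ is bounded when $|u_i|\le1$. For such $i$, conditional independence gives $E(Y_i^*|X_i)=m(X_i)$. Finally, define
$$e(t)=\sum_jk_j\xi_j(t),\qquad \xi_j(t)=W(t)1\{T_j\ge t\}+\delta_jW(T_j)1\{T_j<t\}-1.$$

**Lemma A.1.** *If $u$ is near $x$, $t\le\tau$ and $R(t)>0$, then*
$$|\hat W(t)-W(t)|\le\frac{|e(t)|}{R(t)}+\frac1{R(t)^2}\sum_{j:\,T_j<t}k_j|e(T_j)|.$$

*Proof.* The estimated weights conserve mass: for $s\le t$,
$$\hat W(s)R(s)+\sum_{j:\,T_j<s}k_j\delta_j\hat W(T_j)=\sum_jk_j.$$
Indeed, this holds for $s\le\min_jT_j$. The left side is a step function whose jump at $s<t$ is $\hat W(s^+)R(s^+)-\hat W(s)\{R(s)-N_1(s)\}$, which is zero by (2.1).

Put $D=W-\hat W$ and $I(s)=\sum_{T_j<s}k_j\delta_jD(T_j)$. Subtracting the identity from the definition of $e$ gives
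$$D(s)R(s)+I(s)=e(s).\tag{A.1}$$
With $\lambda=N_1(s)/R(s)\in[0,1]$, it follows that
$$I(s^+)=I(s)+N_1(s)D(s)=(1-\lambda)I(s)+\lambda e(s).$$
So $|I|$ starts at zero and grows by at most $N_1(s)|e(s)|/R(t)$ at each observed time $s<t$. Add these increments and use (A.1) at $s=t$. □

**Lemma A.2.** *Under Assumption 3.1, B1 and B3, $\sum_iK_i|\hat Y_i^*-Y_i^*|=O_p(r_n)$.*

*Proof.* Fix $u$ near $x$ and $t\le\tau$, and let $p(v)=f_X(v)E\{\xi_1(t)|X_1=v\}$. Conditional independence gives
$$p(u)=f_X(u)\{P(Y\ge t|X=u)+P(Y<t|X=u)-1\}=0.$$
Writing $W(T)=W(t)-\int_{[T,t)}dW$ for $T<t$, we also have
$$p(v)=f_X(v)\Big\{W(t)-1-W(t)H_0(t^-|v)-\int_{s<t}H_1(s|v)\,dW(s)\Big\}.$$
By A1 and A3, the second differences with step $v$ of $f_X$ and $f_XH_l(s|\cdot)$ are bounded by $Mv^2$. This bound survives the limit $s\uparrow t$ and integration against $dW$, so $|p(u+v)+p(u-v)|\le Mv^2$. Since $K_0$ is symmetric and $\xi_1$ is bounded,
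$$|Ee(t)|=\Big|\int K_0(v)p(u+h_0v)\,dv\Big|\le Mh_0^2,\qquad \operatorname{Var}e(t)\le\frac M{nh_0}.\tag{A.2}$$

Call $i$ *active* if $|u_i|\le1$ and $T_i\le\tau$. Other indices contribute nothing to the sum in the lemma. Let $e_i$, $k_{ij}$ and $R_i$ denote $e$, $k_j$ and $R(T_i)$ computed at $u=X_i$. For active $i$ and $T_j\le T_i$, let $E_{ij}$ and $P_{ij}$ denote conditioning on observations $i$ and $j$, where $j=i$ is allowed.

This conditioning fixes $u=X_i$, $t=T_j$ and at most two summands of $e_i(T_j)$, each bounded by $M/(nh_0)$. The other summands remain i.i.d., so (A.2) gives
$$E_{ij}\,e_i(T_j)^2\le Mr_n^2.\tag{A.3}$$

For the denominator we use Chernoff's bound: a sum $Z$ of independent variables in $[0,\ell]$ satisfies $P(Z\le EZ/2)\le\exp\{-EZ/(8\ell)\}$. We have $R_i\ge\sum_{l\ne i,j}k_{il}1\{T_l>\tau\}$. This sum has terms in $[0,M/(nh_0)]$ and conditional mean bounded away from zero. Hence
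$$P_{ij}(R_i<c)\le\exp(-cnh_0).$$
Let $\mathcal E$ be the event that $R_i\ge c/(nh_0)$ for every active $i$. If $K_0(0)>0$, we take $c\le K_0(0)$, and $\mathcal E$ is certain because $R_i\ge k_{ii}$. Otherwise $P(\mathcal E)\ge1-n\exp(-cnh_0)\to1$ by B3. In both cases,
$$E_{ij}(R_i^{-4}1_{\mathcal E})\le c^{-4}\{1+(nh_0)^4\exp(-cnh_0)\}\le M.\tag{A.4}$$

Now use Lemma A.1 at $u=X_i$, $t=T_i$, and apply the Cauchy–Schwarz inequality to each term. By (A.3) and (A.4),
$$E_{ii}\big(|\hat Y_i^*-Y_i^*|1_{\mathcal E}\big)\le Mr_n\Big(1+E_{ii}\sum_jk_{ij}\Big)=O(r_n).$$
Multiply by $K_i$, sum over $i$, and apply Markov's inequality. □

*Proof of Theorem 3.1.* **Removing the guide.** Put $\psi=\eta-\eta(\cdot,\hat\theta)$ and change variables to $b=(\beta_0-\eta(x),\,h\{\beta_1-\psi'(x)\})^T$. The argument of $g^{-1}$ in (2.2) is then exactly
$$\eta(X_i)+b^Tz_i-d_i,\qquad d_i=\psi(X_i)-\psi(x)-\psi'(x)(X_i-x).$$
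By A7 and uniform continuity, $\psi''(x)$ is bounded and
$$d_i=\tfrac12h^2u_i^2\psi''(x)+o(h^2),\tag{A.5}$$
uniformly in $|u_i|\le1$ and in the value of $\hat\theta$.

**The i.i.d. sums.** Let
$$q(t,y)=\partial_tQ(g^{-1}(t),y)=\rho(t)\{y-g^{-1}(t)\},\qquad \rho=\frac1{(g'V)\circ g^{-1}}.$$
By A6, $q$ is twice continuously differentiable in $t$ near $\eta(x)$. Put $\varepsilon_i=q(\eta(X_i),Y_i^*)$ and $\omega_i=-\partial_tq(\eta(X_i),Y_i^*)$. These variables are bounded when $|u_i|\le1$, and
$$E(\varepsilon_i|X_i)=0,\qquad E(\varepsilon_i^2|X_i)=\rho(\eta(X_i))^2\sigma_*^2(X_i),\qquad E(\omega_i|X_i)=\frac{\rho(\eta(X_i))}{g'(m(X_i))}.$$
Let $\gamma=f_X(x)\rho(\eta(x))/g'(m(x))$, which is positive. Each sum in the next display has entries with variance $O(1/(nh))$. Computing the means gives, for every fixed integer $l\ge0$,
$$\sum_iK_iu_i^l\varepsilon_i=O_p\big((nh)^{-1/2}\big),\qquad J_n:=\sum_iK_i\omega_iz_iz_i^T\xrightarrow{p}J:=\gamma\operatorname{diag}(1,\mu_2).\tag{A.6}$$

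Set $Z_n=\gamma^{-1}\sum_iK_i\varepsilon_i$. Then $(nh)^{1/2}Z_n$ is a sum of centered i.i.d. variables, and its variance tends to $\Sigma(x)$. Its Lindeberg sum at level $\epsilon>0$ is at most $M\int K^21\{K>c\epsilon(nh)^{1/2}\}$, which tends to zero. Thus $(nh)^{1/2}Z_n\xrightarrow{d}\mathcal N(0,\Sigma(x))$.

**Solving the score equation.** The gradient of (2.2) in $b$, divided by $nh$, is
$$S(b)=\sum_iK_iz_i\,q\big(\eta(X_i)+b^Tz_i-d_i,\hat Y_i^*\big).$$
Linearity in $y$, followed by Taylor's formula at the bounded response $Y_i^*$, gives for small $v$
$$\big|q(\eta(X_i)+v,\hat Y_i^*)-\varepsilon_i+\omega_iv\big|\le M\big(|\hat Y_i^*-Y_i^*|+v^2\big).$$
Let $\kappa_n=(nh)^{-1/2}+r_n$. By A5, $\kappa_n\to0$ and $h^2=O(\kappa_n)$. On the ball $|b|\le\kappa_n^{2/3}$ we therefore have $(b^Tz_i-d_i)^2=o(\kappa_n)$. By Lemma A.2, uniformly on this ball,
$$S(b)=U_n-J_nb+O_p(r_n)+o_p(\kappa_n),\qquad U_n:=\sum_iK_iz_i(\varepsilon_i+\omega_id_i).\tag{A.7}$$

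By (A.5) and (A.6), $U_n=O_p(\kappa_n)$. So, uniformly on the boundary of the ball,
$$b^TS(b)=-b^TJb+o_p(|b|^2).$$
With probability tending to one this is negative on the whole boundary, and the maximum over the ball is attained in its interior. By B2, the criterion keeps decreasing along every ray beyond the boundary. Hence global maximizers $\hat b$ exist, lie inside the ball, and satisfy $S(\hat b)=0$. Now (A.7) gives
$$\hat b=J^{-1}U_n+O_p(r_n)+o_p(\kappa_n).$$
The first coordinate of $\hat b$ is $\hat\eta(x)-\eta(x)$. By (A.5) and (A.6), the first coordinate of $J^{-1}U_n$ is $Z_n+\frac12h^2\mu_2\psi''(x)+o_p(h^2)$. The errors together are $O_p(r_n)+o_p((nh)^{-1/2})$. □

*Proof of Theorem 3.2.* We use the standard consistency argument, which goes back to [21]:
$$0\le L(\theta_*)-L(\hat\theta)\le2\sup_\Theta|\hat L-L|=o_p(1).$$
Since $L$ is continuous on a compact set and has a unique maximizer, $\hat\theta\xrightarrow{p}\theta_*$. Therefore $B(x,\hat\theta)-B(x,\theta_*)=o_p(h^2)=o_p((nh)^{-1/2})$, and Theorem 3.1 gives (3.1). Finally, $nh_0^5=O(\log n)$ is the same as $h_0^4=O(\log n/(nh_0))$. □

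*Proof of Theorem 3.3.* With probability tending to one, $\hat\theta$ lies in a compact neighbourhood of $\theta_*$ in $\Theta$ on which $\eta(u,\theta)$ stays away from zero for $u$ near $x$. Work on this event, and define $b$ and $d_i$ as before from $\psi=\{\eta-\eta(\cdot,\hat\theta)\}/a$. Then (A.5) still holds. With $a_i=a(X_i)$, the predictor (3.2) equals $\eta(X_i)+a_i(b^Tz_i-d_i)$.

Thus (A.7) holds with $a_iz_i$ and $a_id_i$ in place of $z_i$ and $d_i$. Uniformly in $|u_i|\le1$,
$$a_i=1+ha'(x)u_i+\tfrac12h^2a''(x)u_i^2+o(h^2),$$
where $a'(x)$ and $a''(x)$ are bounded and do not depend on $i$. By (A.6), the replacement changes $J_n$ by $O_p(h)$, and it changes $U_n$ by $O_p(h(nh)^{-1/2})+o_p(h^2)=o_p(\kappa_n)$. The rest of the proof of Theorem 3.1 therefore applies and gives the bias $\frac12h^2\mu_2\psi''(x)$. By consistency of $\hat\theta$, this differs from the stated bias by $o_p(h^2)$. □
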